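# On the likelihood ratio test in non-parametric mixture models when the data distribution is arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the non-parametric likelihood ratio statistic for Gaussian location and Poisson mixtures on a bounded parameter space. The data may have any distribution, and the null is the mixing distribution that fits it best. We show that the statistic diverges if the data distribution is exactly a mixture with infinitely many support points, and that it is tight in every other case. No moment condition is needed. This extends a dichotomy of Zhang and Volgushev from mixtures to all distributions. We also prove a finite-sample bound of order $\log N/\log\log N$, where $N=\min(n,1/\delta)$ and $\delta$ measures misspecification. The bound is uniform over all distributions and sharp in both $n$ and $\delta$. Under tail and support conditions we identify the limit law.

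## 1 Introduction

Wilks' theorem calibrates the likelihood ratio test (LRT) under two premises: the model is regular, and it contains the distribution of the data. Mixture models violate the first. Since they are often used only as approximations, the second is in doubt as well. This paper describes the LRT when both are given up.

Let $\{p_\theta:\theta\in\Theta\}$ be densities with respect to a measure $\mu$, let $\mathcal G$ consist of the probability measures on $\Theta$, and put $f_g:=\int p_\theta\,dg(\theta)$. Given i.i.d. observations $X_1,\dots,X_n$, the statistic of interest is
$$
L_n:=\sup_{g\in\mathcal G}\ell_n(f_g)-\ell_n(f_{g_0}),\qquad \ell_n(f):=\sum_{i=1}^n\log f(X_i). \tag{1}
$$

Much is known when the observations have density $f_{g_0}$. For Gaussian location mixtures with $g_0$ a point mass, $L_n$ diverges if $\Theta=\mathbb R$ (Hartigan, 1985; Jiang and Zhang, 2019) and converges if $\Theta$ is a compact interval (Azaïs et al., 2009). Zhang and Volgushev (2025, 2026) settled the case of a general $g_0$ for Gaussian and Poisson mixtures with bounded $\Theta$: the statistic converges in distribution if $g_0$ is finitely discrete and diverges otherwise. Related recent work treats fluctuations of the maximal likelihood (Ghosh et al., 2026), the number of fitted atoms (Han et al., 2026), general exponential families (Zhang, 2026), and the minimax squared Hellinger rate $\log n/(n\log\log n)$ for Gaussian mixtures with bounded $\Theta$ (Chen and Wu, 2026).

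Less is known when the data distribution $P$ is not a mixture. The role of $g_0$ then passes to the Kullback–Leibler projection of $P$ on the model. In regular parametric models the LRT has a weighted chi-square limit (Kent, 1982; see also White, 1982). For misspecified convex and mixture models, Patilea (2001) and Kleijn and van der Vaart (2006) derived estimation rates from entropy bounds, but these rates do not give tightness of $L_n$. Rate-distortion theory shows that the Gaussian projection is typically discrete (Rose, 1994). The argument of Zhang and Volgushev still does not carry over, because it uses orthogonality under $f_{g_0}$, and under a general $P$ the scores need not be square integrable.

Our main finding is that divergence requires an exactly correct model. Whatever its tails, a distribution that is not a mixture produces a tight LRT. We also determine, up to constants, how large the statistic can be at each sample size and each level of misspecification. To our knowledge, neither result has appeared before. The reason for tightness is that misspecification penalizes mixing mass outside a finite set, and this penalty pays for replacing the model by a finite-dimensional family that lies above it.

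## 2 Main results

We write $\mathbb N=\{0,1,\dots\}$ and $Pu=\int u\,dP$. The empirical measure is $\mathbb P_n$, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The distribution with density $f_g$ is $P_g$. We call $P$ a *mixture* if $P=P_g$ for some $g\in\mathcal G$, and an *infinite mixture* if this $g$ is not finitely discrete.

Passing to the closure of a bounded parameter set leaves (1) unchanged. We therefore take $\Theta\subset\mathbb R$ compact, with $a:=\min\Theta<b:=\max\Theta$ and $R:=b-a$. The two principal models are the following.

**(GM)** The sample space is $\mathbb R$, and $p_\theta$ is the $N(\theta,1)$ density.

**(PM)** The sample space is $\mathbb N$, $a\ge0$, and $p_\theta(x)=e^{-\theta}\theta^x/x!$.

Let $X_1,\dots,X_n$ be i.i.d. from an arbitrary distribution $P$ on the sample space. We call $g_0\in\mathcal G$ a *projection* of $P$ if $f_{g_0}>0$ $P$-almost surely and
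$$
\Delta(\theta):=1-PY_\theta\ge0\quad\text{for all }\theta\in\Theta,\qquad\text{where } Y_\theta:=p_\theta/f_{g_0}. \tag{2}
$$
This is the population form of the gradient condition of Lindsay (1983). By Jensen's inequality it implies $P\log(f_g/f_{g_0})\le0$ for every $g$. A projection always exists, $f_{g_0}$ is unique $P$-almost surely, and $g$ is a projection of $P_g$ (Lemma 4.1). From now on, $g_0$ in (1) is a projection of $P$. Define
$$
\delta=\delta(P):=\max_{\theta\in\Theta}\Delta(\theta)\in[0,1],\qquad T:=\{\theta\in\Theta:\Delta(\theta)=0\},
$$
$$
r(N):=\frac{\log(16N)}{\log\log(16N)},\qquad N\ge1 .
$$
The number $\delta$ measures misspecification. It vanishes for mixtures with positive density. If $\Theta$ is infinite, it is positive for every $P$ that is not a mixture (Lemma 4.2). We set $1/0=\infty$.

**Theorem 2.1.** *Assume (GM) or (PM). Let $P$ be any distribution on the sample space, and let $\lambda\in(0,1)$.*

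1. *There is a constant $C$, depending only on $\lambda,a,b$, such that for all $n\ge1$,*
$$
\log\mathbb E\,e^{\lambda L_n}\le C\,r(n\wedge\delta^{-1}).
$$
2. *If $P$ is not a mixture, then $g_0$ is finitely discrete and $\sup_n\mathbb E\,e^{\lambda L_n}<\infty$.*
3. *If $P$ is an infinite mixture, then $L_n\to\infty$ in probability. For every other $P$, the sequence $L_n$ is tight.*

Restricted to mixtures, part 3 is the dichotomy between tightness and divergence in Theorem 2.1 of Zhang and Volgushev (2025). Their criterion, that $g_0$ be finitely discrete, thus holds for all distributions. Section 2.1 shows that part 1 is sharp, Section 2.2 gives the limit law, and Section 2.3 extends part 2 to one-parameter exponential families.

*Remark 2.1.* Part 1 yields a critical value $Cr(n)+2\log(1/\alpha)$ that has level $\alpha$ simultaneously for all $P$ with projection $g_0$. Part 2 also has a consequence for $\Theta=\mathbb R$ in the Gaussian model. If $P$ is supported in $[a,b]$, moving $\theta$ to the nearest point of $[a,b]$ increases $p_\theta$ on the support of $P$. Hence the unrestricted LRT is tight for every compactly supported $P$.

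To describe the main step of the proof, we place both models in a common framework.

**(EF)** The densities are $p_\theta=\kappa_\theta/A(\theta)$ with $A(\theta)=\int\kappa_\theta\,d\mu$. Either $\kappa_\theta(x)=e^{\theta x}$ on $\mathbb R$, or $\kappa_\theta(x)=\theta^x$ on $\mathbb N$ and $a\ge0$. The function $A$ is positive on $[a,b]$ and finite on a neighborhood of it.

After a change of $\mu$, (GM) and (PM) are the cases $A(\theta)=e^{\theta^2/2}$ and $A(\theta)=e^\theta$. Put
$$
A_*:=\min_{[a,b]}A,\qquad \eta_m:=\frac{R^m\max_{[a,b]}|A^{(m)}|}{m!\,A_*}.
$$

**Lemma 2.1.** *Assume (EF). Let $k\ge2$ be even and let $\Theta'\subseteq\Theta$ be finite and non-empty. There are a compact convex set $K\subset\mathbb R^{2k}$ and functions $U_c(x)\ge0$, continuous and concave in $c\in K$, with the following properties.*

1. *For every $g$ supported on $\Theta'$, some $c\in K$ satisfies $f_g/f_{g_0}\le U_c$.*
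2. *For every $c\in K$, $PU_c\le1+2\eta_{2k}$.*
3. *If $\eta_k+\eta_{2k}\le\delta$, then $PU_c\le1$ for every $c\in K$.*

Reducing a mixture to finitely many moments is a standard device (Ghosal and van der Vaart, 2001). Here we use the upper principal representation of Markov and Krein (Karlin and Studden, 1966), which raises the density at every $x$, so that no tail truncation is needed. Property 3 is the essential point: once $k$ passes a threshold independent of $n$, the reduction costs nothing.

### 2.1 Divergence of the likelihood ratio test near the model

The worst-case size of the LRT grows as $P$ approaches the model, at exactly the rate in Theorem 2.1.

**Theorem 2.2.** *Assume (GM) or (PM) with $\Theta=[a,b]$. There are positive constants $c,C,N_0$, depending only on $a,b$, such that for all $n$ and $\delta\ge0$ with $n\wedge\delta^{-1}\ge N_0$,*
$$
c\,r(n\wedge\delta^{-1})\le\sup_{P:\,\delta(P)=\delta}\mathbb E L_n\le C\,r(n\wedge\delta^{-1}).
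$$

For the lower bound we construct a distribution whose projection has $J$ prescribed atoms and whose misspecification is any given $\delta\le J^{-CJ}$. Varying the weights of these atoms supplies $J-1$ degrees of freedom.

### 2.2 Convergence of the LRT under misspecification

We obtain a limit law under the following condition.

**(C)** The model is (GM) or (PM), $\Theta=[a,b]$, and $P$ is not a mixture. The support of $P$ is infinite, and it contains $0,1,2$ in the Poisson case with $a=0$. The function $F(x):=(1+|x|)^3\{Y_a(x)+Y_b(x)\}$ belongs to $L_2(P)$.

The last requirement holds if $P$ has all exponential moments. Six moments suffice if $a$ and $b$ are atoms of $g_0$.

Under (C) the set $T=\{t_1,\dots,t_J\}$ is finite and carries $g_0$. The function $\Delta$ is $C^3$ on $[a,b]$ and analytic on $(a,b)$. Let $w_j:=g_0(\{t_j\})\ge0$, and for $z=(z_{jl})\in\mathbb R^{3J}$ put
$$
v_z:=\sum_{j=1}^J\Big(z_{j0}Y_{t_j}+z_{j1}Y'_{t_j}+\tfrac12z_{j2}Y''_{t_j}\Big), \tag{3}
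$$
where primes denote derivatives in $\theta$. Let $\mathcal C$ be the cone of all $z$ such that $\sum_jz_{j0}=0$ and, for each $j$:

- $z_{j2}\ge0$;
- if $w_j=0$, then $z_{j0}\ge0$ and $z_{j1}=z_{j2}=0$;
- if $t_j=a$, then $z_{j1}\ge0$ and $z_{j2}=0$;
- if $t_j=b$, then $z_{j1}\le0$ and $z_{j2}=0$;
- if $\Delta'(t_j)\ne0$, then $z_{j1}=0$;
- if $\Delta''(t_j)\ne0$, then $z_{j2}=0$.

On $\mathcal C$ define
$$
\pi(z):=\sum_{j=1}^J\Big(\frac{\Delta''(t_j)}{2w_j}z_{j1}^2+\frac{\Delta^{(4)}(t_j)}{24w_j}z_{j2}^2\Big),
$$
omitting the terms whose coordinate is required to vanish.

**Theorem 2.3.** *Under (C),*
$$
L_n\xrightarrow{\mathcal D}\max_{z\in\mathcal C}\Big\{\mathbb G(v_z)-\tfrac12Pv_z^2-\pi(z)\Big\},
$$
*where $\mathbb G$ is a centered Gaussian process with covariance $\mathrm{Cov}_P(v_z,v_{z'})$.*

*Suppose in addition that all $w_j>0$, that $\Delta''>0$ at the $J^\circ$ points of $T\cap(a,b)$, and that $\Delta'\neq0$ on $T\cap\{a,b\}$. Then*
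$$
2L_n\xrightarrow{\mathcal D}\chi^2(J-1)+\sum_{j=1}^{J^\circ}\omega_jZ_j^2,
$$
*with independent summands, standard normal $Z_j$, and constants $\omega_j\in(0,1)$.*

In contrast to the limit for finite mixtures, this one involves only finitely many Gaussian variables. For example, take (GM) with $a<0<b$. If $P=N(0,\sigma^2)$ with $0<\sigma<1$, then $g_0$ is the point mass at zero and $2L_n\xrightarrow{\mathcal D}\sigma^2Z_1^2$. The uniform distribution on $[-\sqrt3,\sqrt3]$ has the same projection, but $\Delta''(0)=0$ and $\Delta^{(4)}(0)=6/5$. Its limit is $Z_1^2+\frac23(Z_2)_+^2$.

### 2.3 General theory for exponential family mixtures

The upper bounds in Theorem 2.1 come from the next result.

**Theorem 2.4.** *Assume (EF), let $P$ be arbitrary, and let $\lambda\in(0,1)$.*

1. *There is a constant $C_\lambda$, depending only on $\lambda$, such that for all $n$ and all even $k\ge2$,*
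$$
\log\mathbb E\,e^{\lambda L_n}\le C_\lambda k+2n\eta_{2k}\mathbf 1\{\eta_k+\eta_{2k}>\delta\}.
$$
2. *If $P$ is not a mixture, then $T$ is finite and $\sup_n\mathbb E\,e^{\lambda L_n}<\infty$.*

Two natural strengthenings are false. Tightness cannot always be improved to convergence, and the parameter must be one-dimensional.

**Proposition 2.1.**

1. *In (GM) with $\Theta=\{0,1\}$, there is a $P$ for which $L_n$ is tight but does not converge in distribution.*
2. *Let $p_\theta$ be the $N(\theta,I_2)$ density, with $\Theta$ the closed unit disc. Then $P=N(0,2I_2)$ is not a mixture, and yet $L_n\to\infty$ in probability.*

## 3 Conclusions and discussion

For Gaussian and Poisson mixtures on a bounded subset of the line, infinite mixtures are the only distributions under which the non-parametric LRT diverges. Misspecification at level $\delta$ caps the expected statistic at order $r(1/\delta)$. No distribution, however heavy its tails, raises it above order $r(n)$.

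We have not determined the leading constant in Theorem 2.2, and we do not claim that (C) is minimal. Proposition 2.1 shows that a classification for multivariate parameters must take a different form. The case in which both $\Theta$ and the support of $P$ are unbounded is also left open.

## 4 Supplement

### 4.1 Details on the projection

**Lemma 4.1.** *Under (EF), every $P$ has a projection $g_0$, and $f_{g_0}$ is unique $P$-almost surely. The function $\Delta$ is finite and continuous on $[a,b]$, and $g_0(T)=1$. Each $g\in\mathcal G$ is a projection of $P_g$.*

*Proof.* Let $\bar p=(p_a+p_b)/2>0$. Since $\kappa_\theta\le\kappa_a+\kappa_b$, we have $p_\theta\le C\bar p$ for $\theta\in[a,b]$. By Fatou's lemma, $g\mapsto P\log(f_g/\bar p)$ is upper semicontinuous on the weakly compact set $\mathcal G$. It is bounded above, and it vanishes when $f_g=\bar p$. It therefore attains a finite maximum at some $g_0$, and $f_{g_0}>0$ $P$-almost surely.

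Maximality gives $P[s^{-1}\log\{1+s(Y_\theta-1)\}]\le0$ for $\theta\in\Theta$ and $0<s\le1/2$. The integrand is at least $-2$, so Fatou's lemma as $s\downarrow0$ yields (2). If $g_1$ is another projection, then $P(f_{g_1}/f_{g_0}+f_{g_0}/f_{g_1})\le2$, which forces $f_{g_1}=f_{g_0}$ almost surely.

Continuity of $\Delta$ follows from the integrable bound $Y_\theta\le C(Y_a+Y_b)$. Since $\int\Delta\,dg_0=0$, we have $g_0(T)=1$. Finally, $P_g(p_\theta/f_g)\le\int p_\theta\,d\mu=1$. ∎

Ratios with denominator $f_{g_0}$ are considered only on $\{f_{g_0}>0\}$.

### 4.2 Proofs of main results

*Proof of Theorem 2.1.* In both models, Cauchy's estimate on circles of radius $\sqrt m$ gives $\eta_m\le C^mm^{-m/2}$, with $C$ depending only on $a,b$. Hence for every $N\ge1$ there is an even $k$ with $2\le k\le C'r(N)$ and $\eta_k+\eta_{2k}\le1/N$. Take $N=n\wedge\delta^{-1}$ and apply part 1 of Theorem 2.4. The last term of that bound vanishes if $\delta\ge1/n$ and is at most $2$ otherwise. This proves part 1.

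Part 2 follows from part 2 of Theorem 2.4 and $g_0(T)=1$. It also proves part 3 when $P$ is not a mixture. For mixtures, part 3 is due to Zhang and Volgushev (2025). Because we also admit the Poisson parameter $0$, we include proofs in Lemmas 4.5 and 4.6. ∎

We turn to Lemma 2.1. For distinct points $y=(y_0,\dots,y_m)$ of $[a,b]$, let $\sigma_y$ be the signed measure representing the divided difference:
$$
u[y_0,\dots,y_m]=\int u\,d\sigma_y:=\sum_{j=0}^m\frac{u(y_j)}{\prod_{i\ne j}(y_j-y_i)}.
$$
For smooth $u$ this equals $u^{(m)}(\xi)/m!$ at some $\xi\in[a,b]$. Put
$$
M(\theta):=P(\kappa_\theta/f_{g_0}),\qquad \psi:=A\Delta=A-M.
$$
All even derivatives of $\theta\mapsto\kappa_\theta(x)$ are non-negative, and hence so are its divided differences of even order. By integration the same holds for the divided differences of $M$. Therefore
$$
\psi[y_0,\dots,y_m]\le A[y_0,\dots,y_m]\le A_*R^{-m}\eta_m\qquad(m\text{ even}). \tag{4}
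$$
We combine this with the interpolation formula, valid for distinct $y_1,\dots,y_k,\theta$:
$$
\psi(\theta)=\sum_{j=1}^k\psi(y_j)\prod_{i\ne j}\frac{\theta-y_i}{y_j-y_i}+\psi[y_1,\dots,y_k,\theta]\prod_{i=1}^k(\theta-y_i). \tag{5}
$$

**Lemma 4.2.** *Assume (EF).*

1. *If $k\ge2$ is even and $y_0<\dots<y_k$ belong to $\Theta$, then*
$$
S:=\sum_{j=0}^k\frac{\psi(y_j)}{\prod_{i\ne j}|y_j-y_i|}\ge A_*R^{-k}(\delta-\eta_k).
$$
2. *If $\eta_m\to0$ and $T$ is infinite, then $P=P_{g_0}$.*

*Proof.* Recall that $\psi\ge0$ on $\Theta$. Choose $\theta\in\Theta$ with $\Delta(\theta)=\delta$, so that $\psi(\theta)\ge A_*\delta$. If $\theta$ is one of the $y_j$, then $\psi(\theta)\le R^kS$, and part 1 follows.

Otherwise, since $k+1$ is odd, exactly one side of $\theta$ contains an odd number of nodes. Delete one node from that side and apply (5) with the remaining $k$. The last product in (5) lies in $(0,R^k]$, so by (4) the last term is at most $A_*\eta_k$. In the sum, each numerator $\prod_{i\ne j}|\theta-y_i|$ is at most $R^{k-1}$, and restoring the deleted node in the denominators costs a factor of at most $R$. Thus $A_*\delta\le R^kS+A_*\eta_k$, which proves part 1.

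For part 2, fix $t<t'$ in $T$, a point $\theta\in(t,t')\setminus T$, and an even $k$. As nodes in (5), take $k-1$ other points of $T$ together with either $t$ or $t'$. The sum vanishes, and the two choices give opposite signs to the last product. By (4), one choice yields $\psi(\theta)\le A_*\eta_k$ and the other $\psi(\theta)\ge-A_*\eta_k$.

Letting $k\to\infty$, we find $M=A$ on $(t,t')$. A measure is determined by its Laplace transform, or its generating function, on an open interval. Hence $dP/f_{g_0}=d\mu$. ∎

The next lemma is the Markov–Krein theorem on a finite set. We prove it because we need the accompanying bound on positive parts. For $c\in\mathbb R^m$, let $\Gamma_c$ be the compact set of non-negative measures on $\Theta'$ whose moments of orders $0,\dots,m-1$ are given by $c$.

**Lemma 4.3.** *Let $\bar\gamma$ maximize the $m$th moment over $\Gamma_c\neq\emptyset$. For each $\gamma\in\Gamma_c$ there are finitely many $\alpha_l>0$ and increasing $(m+1)$-tuples $y^l$ in $\Theta'$ such that*
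$$
\bar\gamma-\gamma=\sum_l\alpha_l\sigma_{y^l},\qquad \sum_l\alpha_l(\sigma_{y^l})_+\le\bar\gamma.
$$

*Proof.* The measure $\sigma=\bar\gamma-\gamma$ annihilates polynomials of degree below $m$. If $\sigma\ne0$, it has at least $m$ sign changes, since otherwise such a polynomial would share its sign at every atom. So $\sigma$ alternates in sign along some $y_0<\dots<y_m$, as does $\sigma_y$.

Choose a multiple $\alpha\sigma_y$ having the same signs as $\sigma$ at these points, with $|\alpha|$ as large as possible subject to $|\alpha\sigma_y|\le|\sigma|$. Subtracting it removes an atom and reverses no sign. Repeating this step gives $\sigma=\sum_l\alpha_l\sigma_{y^l}$ with
$$
\sum_l(\alpha_l\sigma_{y^l})_+=\sigma_+\le\bar\gamma.
$$
In particular $\bar\gamma-\alpha_l\sigma_{y^l}\in\Gamma_c$. Its $m$th moment is that of $\bar\gamma$ minus $\alpha_l$, so maximality gives $\alpha_l>0$. ∎

*Proof of Lemma 2.1.* Take $m=2k$. To each $g$ on $\Theta'$ associate the measure $d\gamma=dg/A$ and its moment vector $c$. These vectors form a polytope $K$. Define
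$$
U_c(x):=\frac1{f_{g_0}(x)}\max_{\gamma'\in\Gamma_c}\int\kappa_\theta(x)\,d\gamma'(\theta).
$$
As the value of a bounded linear program with right-hand side $c$, this is concave and piecewise linear, hence continuous, on $K$. Taking $\gamma'=\gamma$ gives property 1.

Divided differences of $\kappa_\theta(x)$ of order $2k$ are non-negative. By Lemma 4.3, the same $\bar\gamma$ therefore attains the maximum for every $x$. Since $\int A\,d\gamma=1$,
$$
PU_c=\int M\,d\bar\gamma=1+\int A\,d(\bar\gamma-\gamma)-\int\psi\,d\bar\gamma. \tag{6}
$$
On $[a,b]$, the function $A$ is within $A_*\eta_{2k}$ of a Taylor polynomial of degree $2k-1$. Both $\gamma$ and $\bar\gamma$ have mass at most $1/A_*$, and $\psi\ge0$ on $\Theta'$. This gives property 2.

For property 3, Lemma 4.3 and (6) yield
$$
PU_c-1\le\sum_l\alpha_l\Big\{\int A\,d\sigma_{y^l}-\int\psi\,d(\sigma_{y^l})_+\Big\}.
$$
For $y_0<\dots<y_{2k}$, the positive part of $\sigma_y$ sits on the $k+1$ nodes of even index. Let $S$ be the sum in Lemma 4.2 for these nodes. The $k$ nodes of odd index contribute at most $R^k$ to each denominator of $\sigma_y$. Hence
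$$
\int\psi\,d(\sigma_y)_+\ge R^{-k}S\ge A_*R^{-2k}(\delta-\eta_k)\ge A_*R^{-2k}\eta_{2k}\ge\int A\,d\sigma_y.
$$
Every term in braces is thus non-positive. ∎

### 4.3 Proof of Theorem 2.2

**Lemma 4.4.** *Let $h=(h_1,\dots,h_q)^\top$ satisfy $Ph=0$ and $Phh^\top=I_q$. Suppose there is $\tau>0$ such that, whenever $|c|\le\tau$, the function $1+c^\top h$ equals $f_g/f_{g_0}$ for some $g\in\mathcal G$. Then $L_n\ge|\mathbb G_nh|-1+o_{\mathbb P}(1)$. Moreover, $\mathbb EL_n\ge q/32$ if $n\tau^2\ge q$.*

*Proof.* Non-negativity of densities gives $|h|\le1/\tau$. Put $Z=\mathbb G_nh$ and $\Sigma_n=\mathbb P_nhh^\top$. For $0<s\le\sqrt n\,\tau/2$, take $c$ of length $s/\sqrt n$ in the direction of $Z$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$
L_n\ge s|Z|-s^2\|\Sigma_n\|_{\rm op}.
$$
The choice $s=1$ proves the first claim.

If $n\tau^2\ge q$, then $P|h|^4\le q/\tau^2\le n$. It follows that $\mathbb E\|\Sigma_n-I_q\|_F^2\le1$ and
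$$
\mathbb E|Z|^4\le q^2+2q+P|h|^4/n\le(q+1)^2.
$$
Hence $\mathbb E\|\Sigma_n\|_{\rm op}\le2$. As $\mathbb E|Z|^2=q$, Hölder's inequality gives $\mathbb E|Z|\ge q^{3/2}/(q+1)\ge\sqrt q/2$. Now take $s=\sqrt q/8$. ∎

The following is the multiplicative perturbation argument of Zhang and Volgushev (2025), with indicators in place of polynomials.

**Lemma 4.5.** *Consider Poisson mixtures, or Gaussian location mixtures in any dimension. If $P$ has a positive density and $g_0$ is not finitely discrete, then $L_n\to\infty$ in probability.*

*Proof.* Fix $q$, and let $g_1,\dots,g_{q+1}$ be the conditional distributions of $g_0$ on disjoint sets of positive mass. The ratios $f_{g_j}/f_{g_0}$ are bounded, and they have mean one because $g_0(T)=1$. By identifiability they are linearly independent in $L_2(P)$. An orthonormal basis of $\{\sum_j\alpha_jf_{g_j}/f_{g_0}:\sum_j\alpha_j=0\}$ therefore satisfies the hypotheses of Lemma 4.4. Since $|\mathbb G_nh|^2\xrightarrow{\mathcal D}\chi^2(q)$ and $q$ is arbitrary, the claim follows. ∎

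*Proof of Theorem 2.2.* The upper bound follows from Theorem 2.1 and Jensen's inequality. For the lower bound fix $J\ge2$. All constants below depend only on $a,b$.

For each set $D\subset[a,b]$ of at most $J$ points, we construct a function $u_D$ with $|u_D|\le1$ such that $\Omega_D(\theta):=\int u_Dp_\theta\,d\mu$ vanishes on $D$ and
$$
\Omega_D(\theta)\ge J^{-CJ}\prod_{t\in D}(\theta-t)^2,\qquad\theta\in[a,b]. \tag{7}
$$
Under (GM), expand
$$
\prod_{t\in D}\sin^2\frac{\theta-t}{JR}=\sum_s\alpha_se^{is\theta},\qquad |s|\le2/R,\quad\sum_s|\alpha_s|\le1,
$$
and set $u_D(x)=e^{-2/R^2}\,\mathrm{Re}\sum_s\alpha_se^{isx+s^2/2}$. Then $\Omega_D$ is $e^{-2/R^2}$ times this product. Under (PM), expand $\prod_{t\in D}(\theta-t)^2=\sum_x\alpha_x\theta^x$ and set $u_D(x)=x!\,\alpha_x/B$, where $B=(2J)!(1+b)^{2J}$. Then $\Omega_D$ is $e^{-\theta}/B$ times this polynomial. In both cases (7) follows.

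Now let $D=\{t_1,\dots,t_J\}$ be equally spaced from $a$ to $b$, and let $g_0$ be uniform on $D$. Evaluating (7) at $(t_1+t_2)/2$ shows that $\Omega^*:=\max\Omega_D\ge J^{-C_1J}$. For $0\le\delta\le J^{-C_1J}/2$ define
$$
dP:=(1-\delta u_D/\Omega^*)f_{g_0}\,d\mu\ \ge\ \tfrac12f_{g_0}\,d\mu.
$$
This is a probability measure because $\Omega_D$ vanishes on $D$. Moreover $\Delta=\delta\Omega_D/\Omega^*\ge0$. So $g_0$ is a projection of $P$, and $\delta(P)=\delta$.

For $v=\sum_j\alpha_jY_{t_j}$ and any $l$, testing against $u_{D\setminus\{t_l\}}$ gives
$$
\|v\|_{L_2(P)}\ge\frac12\int\Big|\sum_j\alpha_jp_{t_j}\Big|d\mu\ge\frac12|\alpha_l|\,\Omega_{D\setminus\{t_l\}}(t_l)\ge J^{-C_2J}|\alpha_l|.
$$
If $\sum_j\alpha_j=0$, then $Pv=0$. If also $\|v\|_{L_2(P)}\le\tau:=J^{-C_2J-1}$, then all $|\alpha_l|\le1/J$, so $1+v=f_g/f_{g_0}$ for some $g\in\mathcal G$. Lemma 4.4 applies with $q=J-1$. For a suitable $C_3$, we conclude that $\mathbb EL_n\ge(J-1)/32$ whenever $J^{C_3J}\le n\wedge\delta^{-1}$. If $N_0$ is large enough, the largest such $J$ is at least $2$ and of order $r(n\wedge\delta^{-1})$. ∎

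### 4.4 Proof of Theorem 2.3

We first localize the likelihood, in the spirit of Gassiat (2002), and then pass to a limiting cone, as in Chernoff (1954). Constants in this section may depend on $P$. All stochastic orders are uniform in $g$ over the sets indicated.

Assume (GM) or (PM) with $F\in L_2(P)$, and suppose that $g_0$ is carried by $\{t_1,\dots,t_J\}$. Direct differentiation gives $|Y^{(l)}_\theta|\le CF$ for $l\le3$ and $\theta\in[a,b]$. Partition $[a,b]$ into the intervals $B_j$ of points nearest to $t_j$. With $v_z$ as in (3), put
$$
h_g:=\frac{f_g}{f_{g_0}}-1,\qquad z_{jl}(g):=\int_{B_j}(\theta-t_j)^l\,d(g-g_0)\quad(l=0,1,2),
$$
$$
\Delta(g):=\int\Delta\,dg,\qquad e(g):=\sum_j\int_{B_j}|\theta-t_j|^{5/2}dg\le C|z(g)|.
$$
Taylor's formula reads
$$
h_g-v_{z(g)}=\sum_j\int_{B_j}\int_{t_j}^\theta\tfrac12(\theta-s)^2\,Y'''_s\,ds\,dg(\theta).
$$
The variable $\int_a^b(\mathbb G_nY_s''')^2ds$ has bounded expectation. Using the Cauchy–Schwarz inequality in $s$ for the second bound, we obtain
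$$
|h_g-v_{z(g)}|\le Ce(g)F,\qquad|\mathbb G_n(h_g-v_{z(g)})|\le O_{\mathbb P}(1)\,e(g). \tag{8}
$$
In particular $|h_g|\le C|z(g)|F$. The same argument shows that $|\mathbb G_n(uh_g)|\le O_{\mathbb P}(1)|z(g)|$ for any fixed bounded function $u$.

With $\rho(y):=y-\log(1+y)\ge0$, we have the identity
$$
\ell_n(f_g)-\ell_n(f_{g_0})=\sqrt n\,\mathbb G_nh_g-n\Delta(g)-n\mathbb P_n\rho(h_g). \tag{9}
$$
Let $\mathcal G_n^+$ be the set of $g$ for which (9) is non-negative. Suppose that for some $c>0$, with probability tending to one,
$$
\mathbb P_n|h_g|\ge c|z(g)|\qquad\text{for all }g\in\mathcal G_n^+. \tag{10}
$$
We have $\rho(y)\ge\rho(|y|)$, and $z(g)$ is bounded. Jensen's inequality then gives $\mathbb P_n\rho(h_g)\ge\rho(c|z(g)|)\ge c'|z(g)|^2$. Inserting this in (9) yields
$$
\sup_{g\in\mathcal G_n^+}\big\{\sqrt n|z(g)|+n\Delta(g)\big\}=O_{\mathbb P}(1),\qquad L_n=O_{\mathbb P}(1). \tag{11}
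$$

**Lemma 4.6.** *Under (GM) or (PM), if $P=P_{g_0}$ with $g_0$ finitely discrete, then $L_n$ is tight.*

*Proof.* If $P$ is the Poisson distribution with mean zero, then $L_n=0$. Otherwise $F$ grows at most exponentially, so $F\in L_2(P)$. Let the $t_j$ be the atoms of $g_0$, and put $m(g)=\max_{l\le2J}|\int\theta^ld(g-g_0)|$.

Integrating $\prod_j(\theta-t_j)^2$ against $g-g_0$ gives $\sum_jz_{j2}(g)\le Cm(g)$. Next integrate the polynomials of degree below $2J$ with prescribed values and first derivatives at the $t_j$. This gives $|z_{j0}(g)|+|z_{j1}(g)|\le Cm(g)+C\sum_iz_{i2}(g)$. In both models $\theta^l$ has a polynomial unbiased estimator $q_l$, so
$$
|z(g)|\le Cm(g)=C\max_{l\le2J}|P(q_lh_g)|.
$$
Since $|h_g|\le C|z(g)|F$, this bound persists, with a doubled constant, when each $q_l$ is replaced by its truncation $u_l$ at a sufficiently high level. As $(\mathbb P_n-P)(u_lh_g)=o_{\mathbb P}(1)|z(g)|$, we obtain (10) and hence (11). ∎

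*Proof of Theorem 2.3.* Let the $t_j$ be the points of $T$, which is finite by Lemma 4.2.

*Localization.* The map $z\mapsto v_z\in L_2(P)$ is injective. Indeed, up to a positive factor, $v_z$ is an exponential polynomial in $x$, and a non-zero exponential polynomial has finitely many real zeros. The only exception is the Poisson point $t_j=0$. Its three functions span the indicators of $0,1,2$, and these points have positive probability by (C).

Since $\Delta$ is bounded away from zero outside any neighborhood of $T$, for each $\varepsilon>0$ there is $C_\varepsilon$ with
$$
e(g)\le\varepsilon|z(g)|+C_\varepsilon\Delta(g). \tag{12}
$$
On $\mathcal G_n^+$, identity (9) gives $\Delta(g)\le O_{\mathbb P}(n^{-1/2})|z(g)|$, so $e(g)=o_{\mathbb P}(1)|z(g)|$ there. Injectivity and the law of large numbers give $\mathbb P_n|v_z|\ge2c|z|$ for all $z$, with probability tending to one. Together with (8), this proves (10), and (11) follows.

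*Quadratic expansion.* Fix $B<\infty$ and let $\mathcal G_{n,B}=\{g:\sqrt n|z(g)|+n\Delta(g)\le B\}$. On this set $e(g)=o(n^{-1/2})$ by (12). Also $\max_i|h_g(X_i)|=o_{\mathbb P}(1)$, because $F\in L_2(P)$. By (8), expression (9) therefore equals $Q_n(\xi_n,g)+o_{\mathbb P}(1)$ on $\mathcal G_{n,B}$, where $\xi_n$ is defined by $\xi_n^\top z=\mathbb G_nv_z$ and
$$
Q_n(\xi,g):=\sqrt n\,\xi^\top z(g)-\tfrac n2Pv_{z(g)}^2-n\Delta(g).
$$
The form $Pv_z^2$ is positive definite. So for $\xi$ in a bounded set, $Q_n(\xi,g)\ge0$ implies $g\in\mathcal G_{n,B}$ for a fixed $B$. Combining this with (11) and $Q_n(\xi,g_0)=0$, we get
$$
L_n=\sup_{g\in\mathcal G}Q_n(\xi_n,g)+o_{\mathbb P}(1). \tag{13}
$$

*The limiting cone.* Suppose $g_n\in\mathcal G_{n,B}$ and $\sqrt n\,z(g_n)\to z$ along a subsequence. We claim that $z\in\mathcal C$ and $\liminf n\Delta(g_n)\ge\pi(z)$.

The sign constraints and $\sum_jz_{j0}=0$ hold for each $n$. Outside any neighborhood of $T$, the mass of $g_n$ is $O(1/n)$. If $w_j=0$, then $g_n(B_j)=O(n^{-1/2})$, and shrinking the neighborhood gives $z_{j1}=z_{j2}=0$. If $t_j$ is an endpoint, then $\int_{B_j}|\theta-t_j|dg_n=O(n^{-1/2})$, which gives $z_{j2}=0$ in the same way. If $\Delta'(t_j)\ne0$, then $\Delta\ge c|\theta-t_j|$ on $B_j$, so $z_{j1}=0$. If $t_j$ is interior and $\Delta''(t_j)\ne0$, then $\Delta\ge c(\theta-t_j)^2$ on $B_j$, so $z_{j2}=0$. Thus $z\in\mathcal C$.

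For each $j$, at most one term of $\pi$ has a non-zero coefficient. If it is the term in $z_{jl}$, then $\Delta(\theta)\sim d_j(\theta-t_j)^{2l}$ near $t_j$, where $d_j=\Delta^{(2l)}(t_j)/(2l)!>0$. On a sufficiently small neighborhood $I$ of $t_j$, the Cauchy–Schwarz inequality gives
$$
n\int_I\Delta\,dg_n\ge(1-\varepsilon)d_j\frac{\big(\sqrt n\int_I(\theta-t_j)^ldg_n\big)^2}{g_n(I)}\longrightarrow(1-\varepsilon)\frac{d_jz_{jl}^2}{w_j}.
$$
Summing over $j$ proves the claim.

Conversely, given $z\in\mathcal C$, let $g_n$ split the mass $w_j+z_{j0}/\sqrt n$ equally between the points
$$
t_j+\frac{z_{j1}}{w_j\sqrt n}\pm\Big(\frac{z_{j2}}{w_j}\Big)^{1/2}n^{-1/4},
$$
or place it at $t_j$ if $w_j=0$. Then $g_n\in\mathcal G$ for large $n$, and $\sqrt n\,z(g_n)\to z$. If $z_{j2}>0$, then $t_j$ is an interior minimum of $\Delta$ with $\Delta''(t_j)=0$, so $\Delta'''(t_j)=0$ too. A Taylor expansion now gives $n\Delta(g_n)\to\pi(z)$.

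*Conclusion.* For any deterministic sequence $\zeta_n\to\zeta$, these two facts imply
$$
\sup_gQ_n(\zeta_n,g)\to\max_{z\in\mathcal C}\{\zeta^\top z-\tfrac12Pv_z^2-\pi(z)\}.
$$
The first assertion follows from (13), the central limit theorem for $\xi_n$, and the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1).

Under the additional assumptions, $\mathcal C$ is a linear space of dimension $J-1+J^\circ$. On it $Pv_z=0$, because $PY_{t_j}=1$ and $PY'_{t_j}=-\Delta'(t_j)$. Hence $\mathbb G(v_z)$ has variance $Pv_z^2$. Choose a basis that is orthonormal for this form and diagonalizes $2\pi$, with eigenvalues $\pi_i\ge0$. Twice the maximum equals $\sum_iZ_i^2/(1+\pi_i)$, and exactly $J^\circ$ of the $\pi_i$ are positive. ∎

### 4.5 Proof of Theorem 2.4

We need a finite-dimensional bound that requires no moments beyond the first. It is an auxiliary tool, and we claim no novelty for it. The proof contracts a convex set towards the maximizer, a device used by Blum and Kalai (1999) for universal portfolios.

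**Lemma 4.7.** *Let $K\subset\mathbb R^m$ be compact and convex with $0\in K$. Let $V_c(x)\ge0$ be measurable in $x$, and continuous and concave in $c$. Suppose that $V_0\equiv1$ and $PV_c\le1$ for all $c$. Then $\Lambda(c):=\prod_iV_c(X_i)$ satisfies $\log\mathbb E\max_K\Lambda^\lambda\le C_\lambda m$ for each $\lambda\in(0,1)$.*

*Proof.* By restricting to the span of $K$, we may assume that $K$ has positive volume. Put $\beta=\lambda^{1/3}$ and $H(c)=1-PV_c^\beta$. The function $H$ is convex, takes values in $[0,1]$, and vanishes at $0$. Hence $B:=\{c\in K:nH(c)\le m\}$ has volume $|B|>0$, and $\{nH\le y\}\subseteq(y/m)B$ for $y\ge m$. For $I_1:=|B|^{-1}\int_K\Lambda^\beta\,dc$, it follows that
$$
\mathbb EI_1\le\frac1{|B|}\int_Ke^{-nH}dc\le\int_0^\infty e^{-y}\{1+(y/m)^m\}\,dy\le2.
$$

For $u\ge0$,
$$
\frac2{1+u}-1-\frac{1-u}2=\frac{(1-u)^2}{2(1+u)}\le C_\beta\{1+\beta(u-1)-u^\beta\}.
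$$
Indeed, the expression in braces is positive for $u\ne1$, and the ratio of the two sides has finite limits at $1$ and $\infty$. Moreover, $H(c)$ is the sum of the non-negative terms $\beta P(1-V_c)$ and $P\{1+\beta(V_c-1)-V_c^\beta\}$. Since $V_{c/2}\ge(1+V_c)/2$, we obtain $P(1/V_{c/2})\le1+C'_\beta H(c)$. Therefore $\mathbb E\Lambda(c/2)^{-1}\le e^{C'_\beta m}$ for $c\in B$.

Let $I_2:=|B|^{-1}\int_B\Lambda(c/2)^{\beta(1-\beta)}dc$. Two applications of Jensen's inequality give
$$
\mathbb EI_2^{-\beta/(1-\beta)}\le\frac1{|B|}\int_B\mathbb E\Lambda(c/2)^{-\beta^2}dc\le e^{C'_\beta m}.
$$

Let $\hat c$ maximize $\Lambda$. By log-concavity, $\Lambda(\beta\hat c+(1-\beta)c/2)\ge\Lambda(\hat c)^\beta\Lambda(c/2)^{1-\beta}$. Raising this to the power $\beta$ and integrating over $c\in B$ yields
$$
\Lambda(\hat c)^{\beta^2}\le\Big(\frac2{1-\beta}\Big)^m\frac{I_1}{I_2}.
$$
By Hölder's inequality,
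$$
\mathbb E(I_1/I_2)^\beta\le(\mathbb EI_1)^\beta\big(\mathbb EI_2^{-\beta/(1-\beta)}\big)^{1-\beta}\le2e^{C'_\beta m}.
$$
Since $\beta^3=\lambda$, the lemma follows. ∎

*Proof of Theorem 2.4.* Let finite sets $\Theta'$ increase to a dense subset of $\Theta$. By continuity, the maximal likelihood over mixing distributions on $\Theta'$ increases to that over $\mathcal G$. By monotone convergence, it suffices to prove bounds that do not depend on $\Theta'$.

Suppose $U^1,\dots,U^q$ are families as in Lemma 2.1, each with means at most one. For $s_l\ge0$ with $\sum_ls_l\le1$, set
$$
V:=1-\sum_{l=1}^qs_l+\sum_{l=1}^qs_lU^l_{c_l}. \tag{14}
$$
The perspective of a concave function is concave. So $V$ is continuous and concave in the parameter $(s_l,s_lc_l)_{l\le q}$, which ranges over a compact convex set containing $0$. Lemma 4.7 applies with $m=q(2k+1)$.

For part 1, take $q=1$. Use the family of Lemma 2.1 as it stands if $\eta_k+\eta_{2k}\le\delta$, and divide it by $1+2\eta_{2k}$ otherwise. The division costs at most $2n\eta_{2k}$ in the log-likelihood, which gives the stated bound.

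For part 2, note that $A$ is analytic near $[a,b]$. Hence $\max_{[a,b]}|A^{(m)}|/m!\le CR_0^{-m}$ for some $R_0>0$. Divide $[a,b]$ into closed intervals $I_1,\dots,I_q$ of length below $R_0$. Put $\Theta_l=\Theta\cap I_l$, ignoring empty pieces. The numbers $\eta_m$ computed on $I_l$ tend to zero.

The proofs of Lemmas 4.2 and 2.1 use $g_0$ only through the finiteness of $M$ and the inequality $\Delta\ge0$. They therefore apply to each pair $(I_l,\Theta_l)$, with the same $g_0$ and with $\delta$ replaced by $\max_{\Theta_l}\Delta$. Since $P$ is not a mixture, Lemma 4.2 shows that each $T\cap I_l$ is finite. Hence $T$ is finite.

If $\Theta_l$ is infinite, it follows that $\max_{\Theta_l}\Delta>0$. Lemma 2.1 then gives $PU^l_c\le1$ for all large even $k$. If $\Theta_l$ is finite and $2k\ge|\Theta_l|$, the moments determine the measure. Then $\bar\gamma=\gamma$ in (6), and again $PU^l_c\le1$. A single $k$, independent of $\Theta'$ and $n$, thus works for all pieces.

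Every $g$ on $\Theta'$ is a convex combination of distributions on the pieces, so $f_g/f_{g_0}$ is bounded by a member of (14). Lemma 4.7 gives $\log\mathbb Ee^{\lambda L_n}\le C_\lambda q(2k+1)$ for every $n$. ∎

### 4.6 Proof of Proposition 2.1

For part 1 we use a heavy-tailed likelihood ratio; see Battey et al. (2024) for related effects in correctly specified two-component models. By choosing $P$, we can give $W=e^{X-1/2}-1$ any law on $(-1,\infty)$. If $PW=0$, the point mass at zero is a projection, and
$$
L_n=\max_{0\le s\le1}\sum_i\log(1+sW_i).
$$
This sequence is tight by Theorem 2.1.

Let $d_1=1$ and $d_j=8^jd_{j-1}$. For $j\ge2$, give $W$ mass $2^{-j}/d_j$ at $d_j$. Place the remaining mass at the point of $(-1,0)$ that makes $PW=0$. The variable $W'=W\mathbf 1\{W<d_j\}$ has mean $-2^{1-j}$ and second moment at most $2d_{j-1}$. By Chebyshev's inequality, $\mathbb P_nW'=-2^{1-j}\{1+o_{\mathbb P}(1)\}$ as $j\to\infty$ with $n\ge d_j$.

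Along $n=d_j$, with probability tending to one no observation reaches $d_j$ and $\sum_iW_i<0$, so that $L_n=0$. Along $n=2^jd_j$, the number $N_j$ of observations reaching $d_j$ is asymptotically Poisson with mean one. Taking $s=1/d_j$ and using $\log(1+u)\ge u-u^2$ for the other observations gives
$$
L_n\ge N_j\log2-2+o_{\mathbb P}(1).
$$
So $L_n$ tends to zero in probability along the first subsequence but not along the second.

For part 2, the first coordinate of $X$ has moment generating function $e^{s^2}$. For a mixture this function is at most $e^{s^2/2+|s|}$, so $P$ is not a mixture. Since $|\log(f_g/p_0)|\le|x|+1$, the proof of Lemma 4.1 applies with $\bar p=p_0$ and provides a projection. By identifiability the projection is unique, and hence rotation invariant. It is not the point mass at the origin, because $P(p_\theta/p_0)=e^{|\theta|^2/2}>1$ for $\theta\ne0$. It is therefore not finitely discrete, and Lemma 4.5 completes the proof. ∎
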